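# Clipping Can Destabilize Temporal Difference Learning: The Exact Discount Threshold and a Feedback Remedy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clipping is the standard way to protect temporal difference (TD) learning from heavy-tailed rewards. We determine when it preserves the convergence of on-policy TD learning with linear features and no projection. If the TD error is clipped at a polynomially growing radius, the method converges on every Markov reward process if and only if the discount factor satisfies $\gamma\le 1/2$. More generally, among all clipping functions of growth order $s<1$, the critical discount factor is $1/C_{1+s}$, where $C_r$ is the best constant in $\|Y-\mathbb EY\|_r\le C_r\|Y\|_r$. Below this value an explicit clipping function converges. Above it, a single noiseless instance makes every such function diverge. Clipping the norm of the semi-gradient diverges for every $\gamma>0$. We then remove the obstruction by letting the radius grow whenever an update is rejected. This method converges almost surely for every $\gamma<1$ under any reward moment of order $1+p>1$, without projection or knowledge of $p$. For realizable problems and $p<1$, a suitable step-size gives mean squared error $\tilde{\mathcal O}(T^{-2p/(1+3p)})$ with high probability, compared with the known $\mathcal O(T^{-p/(1+p)})$.

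## 1 Introduction

This paper studies whether TD learning can be made robust without losing its stability. The theorem of Tsitsiklis and Van Roy [21] states that on-policy TD learning with linear features converges for every discount factor and from every initial point. Heavy-tailed rewards fall outside this theorem. Cayci and Eryilmaz [5] obtained guarantees for them by discarding semi-gradients whose norm exceeds a growing radius.

Their algorithm also projects onto a ball known to contain the solution. This looks like a technical convenience, since neither ordinary TD learning [11, 21] nor clipped stochastic gradient descent [8, 16] needs a projection. We ask whether it is:

> *Which forms of clipping preserve the global convergence of on-policy TD learning, and for which discount factors?*

The following example shows that clipping can destroy convergence altogether.

**Example 1 (Failure of clipped TD learning).** A chain cycles through the states $1,2,3,4$. Every reward is $1$, the discount factor is $0.9$, and the only feature is $\Phi(x)=x/4$. Ordinary TD learning converges to $100/21$.

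Now clip the TD error to $[-1,1]$, and start in state $1$ with $\Theta=0$. While $\Theta\ge0$, the TD error in a state $x\le3$ is $1+\Theta(0.9-0.1x)/4\ge1$. In state $4$ the clipped error is at least $-1$. With nonincreasing step-sizes, a lap that starts at time $t$ therefore increases $\Theta$ by at least
$$\tfrac14\eta_t+\tfrac12\eta_{t+1}+\tfrac34\eta_{t+2}-\eta_{t+3}\ge\tfrac12\eta_{t+3}.$$
Hence $\Theta\to\infty$ whenever $\sum_t\eta_t=\infty$.

Here stability rests on one large correction per lap, and clipping treats that correction as an outlier. We will see that letting the radius grow does not repair this.

### 1.1 Applications

**Application (1): Robust losses for value learning.** Clipping the TD error amounts to using the Huber loss, as in deep Q-networks [14]. Our results show that this choice alone can cause divergence, without off-policy data, maximization or nonlinear features.

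**Application (2): Restarts and scheduling.** Algorithm portfolios and wireless scheduling motivate heavy-tailed rewards in [5]. Natural features there, such as the time since the last restart or delivery, rise slowly and then reset. This is the pattern of Example 1.

### 1.2 Main contributions

- **The exact threshold.** We find the critical discount factor for clipping functions of each growth order (Theorem 1). The negative half covers all such functions, including asymmetric and non-monotone ones. It yields an exact tradeoff between tail index and discount factor (Corollary 1).
- **Gradient clipping has no safe discount factor.** In particular, the projection in [5] cannot be removed (Theorem 2).
- **A feedback radius that works for every discount factor.** We keep the update of [5], drop the projection, and change how the radius is chosen. We prove almost sure convergence (Theorem 3) and a high-probability bound free of the dimension, conditioning and mixing time (Theorem 4). The bound also improves the sample complexity of robust natural actor-critic (Corollary 2).

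### 1.3 Related Work

**Temporal difference learning.** Finite-time bounds for bounded rewards appear in [4] with projection and in [11] without it. The classical linear divergence examples [3, 20] use a weighting of the states that is not stationary. We borrow their rising features, but sample on-policy. The telescoping argument along the trajectory in Theorem 4 is in the spirit of [18].

**Robust value learning.** The closest work is [5], whose theorems concern the projected method and are not contradicted here. Regret under heavy tails is studied in [9, 22]. Patterson, Liao and White [17] raise the question of what error clipping does to TD methods, and develop saddle-point alternatives. Mitra, Pappas and Hassani [13] observe in experiments that sign-based TD learning can stall, and analyze error feedback for bounded rewards.

**Clipping in stochastic optimization.** A fixed radius is known to cause bias [10]. Our instability is different, since it occurs without noise and with radii that tend to infinity. The induction on the size of the iterates in Theorem 4 follows [8, 16]. Multiplicative adaptation of a clipping radius was introduced for private learning in [2], and quantile-based radii were used for robustness in [12].

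**Centered moment inequalities.** The constant $C_r$ was computed by Franchetti [6], and by Móri [15] through a reduction to two-point laws; see also [19]. We know of no earlier connection between this constant and TD learning.

### 1.4 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|f\|_\mu^2=\sum_x\mu(x)f(x)^2$, and $[x]^s=\operatorname{sign}(x)|x|^s$. The letters $K$ and $c$ denote positive constants that may change from line to line.

## 2 The Stability Threshold of Clipped TD Learning

### 2.1 Value Prediction Problem

Let $\mathcal P$ be an irreducible kernel on a finite set $\mathbb X$, with stationary law $\mu$. Let $\gamma\in[0,1)$, and let $\mathcal V$ be the discounted value function. The features satisfy $\|\Phi(x)\|\le1$, and $f_\Theta=\langle\Theta,\Phi\rangle$. Since all updates lie in the span of the features, we assume that they span $\mathbb R^d$.

**Assumption 1 (Sampling).** We observe $(X_t,R_t,X_t')$ with $X_t'\sim\mathcal P(X_t,\cdot)$. Either the $X_t$ are independent draws from $\mu$ (*iid sampling*), or $X_{t+1}=X_t'$ (*Markovian sampling*).

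**Assumption 2 (Rewards).** Given the past and $Z_t=(X_t,X_t')$, the law of $R_t$ depends only on $Z_t$. It has a finite moment of order $1+p$ for some $p\in[0,1]$.

Under both sampling schemes, $(Z_t)$ is an irreducible chain with stationary law $\nu(x,x')=\mu(x)\mathcal P(x,x')$. The TD error and the semi-gradient are
$$\delta_t(\Theta)=R_t+\gamma f_\Theta(X_t')-f_\Theta(X_t),\qquad g_t(\Theta)=\delta_t(\Theta)\Phi(X_t).$$
Let $\mathbf A_t=\Phi(X_t)(\Phi(X_t)-\gamma\Phi(X_t'))^\top$, and let $\mathbf A$ be its mean under $\nu$. By Cauchy–Schwarz, $\Delta^\top\mathbf A\Delta\ge(1-\gamma)\|f_\Delta\|_\mu^2$. So the stationary mean of $g_t$ has a unique zero $\Theta^\star$, the *TD fixed point*. The instance is *realizable* if $\mathcal V=f_{\Theta^\star}$.

### 2.2 Clipped TD Learning Algorithm

A *clipping function* is an almost everywhere continuous Borel map $\psi:\mathbb R\to\mathbb R$ with $\psi(0)=0$, $0\le\psi(x)/x\le K$, and $\psi(x)/x\to1$ as $x\to0$. It has *order* $s$ if $\psi(x)=\mathcal O(|x|^s)$ as $|x|\to\infty$. Its version at radius $b$ is $\psi^b(x)=b\psi(x/b)$.

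**Algorithm 1 (Clipped TD learning).** Fix $\eta,b,\beta>0$ and $a\in(1/2,1)$, and put $\eta_t=\eta t^{-a}$ and $b_t=bt^\beta$. For $t\ge1$, set
$$\Theta(t+1)=\Theta(t)+\eta_t\,\psi^{b_t}\big(\delta_t(\Theta(t))\big)\,\Phi(X_t).$$

The Huber clip is $\psi_0(x)=\max\{-1,\min\{1,x\}\}$. For $0<s<1$, let $\psi_s$ be the inverse of $v\mapsto v+[v]^{1/s}$. Each $\psi_s$ is a clipping function of order $s$.

### 2.3 The Exact Threshold

Put $C_1=2$ and, for $0<s<1$,
$$C_{1+s}=\max_{0\le\alpha\le1}\big(\alpha^s+(1-\alpha)^s\big)^{\frac1{1+s}}\big(\alpha^{1/s}+(1-\alpha)^{1/s}\big)^{\frac s{1+s}}.\tag{1}$$
This is the best constant in $\|Y-\mathbb EY\|_{1+s}\le C_{1+s}\|Y\|_{1+s}$ [6, 19], although our proofs use only the formula. Define
$$\gamma_s=1/C_{1+s}.$$
By the strict form of Hölder's inequality, $\gamma_s<1$.

We say that a method *diverges* on an instance if, from suitable initial points, $\|\Theta(t)\|\ge cb_t\to\infty$ for all large $t$. We require this on every sample path under Markovian sampling, and with probability arbitrarily close to one under iid sampling.

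**Theorem 1 (Exact threshold).** Let $s\in[0,1)$.

**a)** Suppose that $\gamma<\gamma_s$, or that $s=0$ and $\gamma=1/2$. Let Assumptions 1 and 2 hold with $1+p\ge2s$ and $\beta(1-p)<2a-1$. Then Algorithm 1 with $\psi=\psi_s$ converges almost surely to $\Theta^\star$ from every initial point.

**b)** Suppose that $\gamma>\gamma_s$. There is an irreducible aperiodic instance, with one feature and zero rewards, on which Algorithm 1 diverges for every clipping function of order $s$ and every choice of $\eta,b,\beta,a$.

Thus the Huber clip converges on all instances exactly when $\gamma\le1/2$, and no bounded clipping function does better.

A clipping function satisfies $\mathbb E\psi(R)^2<\infty$ for every $R$ with a finite moment of order $1+p$ exactly when it has order $(1+p)/2$. Indeed, if $\psi(x_k)^2\ge2^k|x_k|^{1+p}$ with $|x_k|\ge1$, then masses proportional to $2^{-k}|x_k|^{-1-p}$ give a counterexample. This gives the following tradeoff.

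**Corollary 1 (Tails versus discount factor).** Let $p\in[0,1)$. Consider the clipping functions that give finite-variance updates for all rewards with a moment of order $1+p$. The supremum of the discount factors at which one of them converges on all such instances is $1/C_{(3+p)/2}<1$.

For $p=0$, the values in [19] give $3(17+7\sqrt7)^{-1/3}\approx0.9126$.

*Proof sketch for Theorem 1.* Let $e=f_{\Theta-\Theta^\star}$. Without noise, the mean update points inward when $\mathbb E_\nu[e(X)\psi(e(X)-\gamma e(X'))]\ge0$. The two marginals of $\nu$ agree, so it suffices to find a potential $U$ with
$$x\psi(x-\gamma y)\ge U(x)-U(y).$$
For $\psi=[\cdot]^s$, the existence of $U$ reduces to a two-point problem whose value is (1). The inequality is preserved when inverse functions are added, so it passes to $\psi_s$ with no loss in $\gamma$.

Above the threshold, the two-point solution gives a feature that rises and falls geometrically around a cycle. Integration over all scales turns an arbitrary clipping function into a power. So every clipping function has some scale, proportional to $b_t$, at which the mean update points outward. The iterates cannot cross this barrier, and it moves to infinity with $b_t$. The full proof is in Appendix A. ∎

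**Remark 1.** The instance in part (b) is realizable. Its distant initial point can be replaced by $\Theta(1)=0$ if the rewards are chosen to make $\mathcal V$ a large multiple of $\Phi$, because $\Theta(t)-\Theta^\star$ then follows the same recursion. Methods that clip only the reward remain affine in $\Theta$, and part (b) does not apply to them.

*Gradient clipping* replaces the direction in Algorithm 1 by $\psi^{b_t}(\|g_t\|)\,g_t/\|g_t\|$, for an odd clipping function $\psi$. The method of [5] uses $\psi(x)=x\mathbb 1\{|x|\le1\}$, followed by a projection.

**Theorem 2 (Gradient clipping without projection).**

**a)** For every $\gamma\in(0,1)$ there is a five-state instance, with one feature and zero rewards, on which gradient clipping diverges for every bounded odd clipping function and every $\eta,b,\beta,a$.

**b)** Let $\gamma=0.9$ and $\psi(x)=x\mathbb 1\{|x|\le1\}$. Take $b_t=t$ and $\eta_t=1/((1-\gamma)\lambda_{\min}t)$ as in the experiments of [5], where $\lambda_{\min}$ is the least eigenvalue of $\mathbb E_\mu\Phi\Phi^\top$. Then gradient clipping diverges on a four-state instance.

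## 3 Robust TD Learning with a Feedback Radius

### 3.1 The Algorithm

A radius fixed in advance cannot distinguish a rare outlier from a large correction that recurs regularly. The following rule distinguishes them by their frequency.

**Algorithm 2 (TD learning with a feedback radius).** Fix $a\in(1/2,1)$, a starting index $t_0\ge1$, any $\Theta(t_0)$ and any $b_{t_0}>0$. For $t\ge t_0$, put $g_t=g_t(\Theta(t))$ and $\chi_t=\mathbb 1\{\|g_t\|>b_t\}$, and set
$$\Theta(t+1)=\Theta(t)+t^{-a}(1-\chi_t)g_t,\qquad b_{t+1}=b_t\,(1+t^{a-1}\chi_t).$$

### 3.2 Convergence and Finite-Time Bounds

**Theorem 3 (Convergence for every discount factor).** Let Assumptions 1 and 2 hold with some $p>0$. For every $\gamma<1$ and every choice of its parameters, Algorithm 2 converges almost surely to $\Theta^\star$.

**Remark 2.** If $\mathbb E|R|^{1/a}=\infty$ at a state with a nonzero feature, unclipped TD learning does not converge, since its increments do not vanish by the Borel–Cantelli lemma. By Theorem 2, rejection with a preset polynomial radius also fails on some instances. Algorithm 2 uses the same step-sizes and avoids both failures.

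Let $\xi_t=\delta_t(\Theta^\star)$, and choose $\sigma>0$ with $\mathbb E[|\xi_t|^{1+p}\mid X_t]\le\sigma^{1+p}$.

**Theorem 4 (High-probability bound).** Suppose in addition that the instance is realizable. Let $\zeta\in(0,1)$ and
$$D=\|\Theta(t_0)-\Theta^\star\|+b_{t_0}+\sigma,\qquad \iota=\log\frac{TD}{(1-\gamma)\zeta b_{t_0}},\qquad \mathcal E_T=\frac{D^2}{T^{1-a}}+\frac{\sigma^2}{T^{2ap/(1+p)}}.$$
There is a constant $K_a$, depending only on $a$, with the following property. If $t_0\ge K_a\log^{K_a}(e/\zeta)$, then with probability at least $1-\zeta$, for all $T\ge2t_0$,
$$\frac1T\sum_{t=t_0}^T\big(f_{\Theta(t)}(X_t)-\mathcal V(X_t)\big)^2\le\frac{K_a\iota^5\mathcal E_T}{(1-\gamma)^2},\qquad \max_{t\le T}\|\Theta(t)-\Theta^\star\|^2\le\frac{K_a\iota^4T^{1-a}\mathcal E_T}{1-\gamma}.$$
Under iid sampling, the first bound also holds for $\|f_{\bar\Theta(T)}-\mathcal V\|_\mu^2$, where $\bar\Theta(T)$ is the average iterate.

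**Remark 3.** The corresponding bound in [5] is $\mathcal O(T^{-p/(1+p)})$. It needs iid sampling, a projection, and knowledge of $p$, the moment bound and $T$. For $p<1$, every $a\in(1/2,1/(1+p))$ gives a better exponent in $T$. The choice $a=(1+p)/(1+3p)$ gives $\tilde{\mathcal O}(T^{-2p/(1+3p)})$.

### 3.3 Consequence for Natural Actor-Critic

Consider a discounted MDP with finite action set $\mathbb A$, initial law $\lambda$, and an optimal policy $\pi^\star$ with discounted state occupancy $\mathsf d^\star$. For $k\le N$, let
$$\pi_k(\cdot|x)\propto\exp\langle W(k),\Phi(x,\cdot)\rangle,\qquad W(1)=0,\qquad W(k+1)=W(k)+N^{-1/2}\bar\Theta_k(T).$$
The critic $\bar\Theta_k(T)$ comes from Algorithm 2, started at $\Theta=0$ with radius $1$. It uses fresh iid samples from the stationary state-action law $\mu_k$ of $\pi_k$.

As in [5], assume that each $\mathcal Q^{\pi_k}$ is realizable, with parameter norms and noise scales bounded uniformly in $k$, and that $\mathsf d^\star\otimes\pi^\star\le C_{\mathsf{conc}}\mu_k$.

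**Corollary 2.** Let $0<p<1$ and $a=(1+p)/(1+3p)$, and take $t_0$ as in Theorem 4 for confidence level $\zeta/N$. With probability at least $1-\zeta$,
$$\min_{k\le N}\{\mathcal V^{\pi^\star}(\lambda)-\mathcal V^{\pi_k}(\lambda)\}=\tilde{\mathcal O}\big(N^{-1/2}+T^{-p/(1+3p)}\big).$$

So $\tilde{\mathcal O}(\varepsilon^{-5-1/p})$ samples suffice for error $\varepsilon$, compared with $\tilde{\mathcal O}(\varepsilon^{-4-2/p})$ in [5].

## 4 Conclusion

Clipping the TD error at a preset polynomial radius is compatible with global convergence only up to a critical discount factor, which is the reciprocal of a centered moment constant. A radius driven by the rejected updates removes this limit. We have not settled the boundary case $\gamma=\gamma_s$ for $0<s<1$, or whether the best exponent in Theorem 4 can be reached with a step-size that does not depend on $p$.

## Appendix A. Proofs for Clipped TD Learning

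Throughout, $\Delta_t=\Theta(t)-\Theta^\star$. We will use the following standard fact repeatedly.

**Lemma 1.** Let $\eta_t=\eta t^{-a}$ with $1/2<a\le1$. If $\mathbb E_\nu F=0$, then $\sum_t\eta_tF(Z_t)$ converges almost surely.

*Proof.* Let $Q$ be the kernel of $(Z_t)$, and solve the Poisson equation $F=G-QG$. The series $\sum\eta_t(G(Z_{t+1})-QG(Z_t))$ is a martingale bounded in $L^2$. The series $\sum\eta_t(G(Z_t)-G(Z_{t+1}))$ converges by summation by parts. ∎

For $\tau\le1/8$, we split all sufficiently late times into consecutive *windows* $W=[n,n')$ such that $\tau_W=\sum_{t\in W}\eta_t\in[\tau,2\tau]$. When $a<1$, we have $n'/n\to1$.

### A.1 The potential inequality

**Lemma 2.** Let $0<s<1$, $r=1+s$ and $0<\gamma<1$. Then $\gamma>\gamma_s$ if and only if there are $y_1\in[0,1)$ and $y_2>1/\gamma$ with
$$\frac{(\gamma y_2-1)^s}{y_2^r-1}>\frac{(1-\gamma y_1)^s}{1-y_1^r}.\tag{2}$$

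*Proof.* Consider weights $w_1,w_2>0$ with sum $1$, and numbers $y_1,y_2\ge0$, such that
$$w_1y_1^r+w_2y_2^r=1,\qquad w_1[\gamma y_1-1]^s+w_2[\gamma y_2-1]^s>0.\tag{3}$$
If we order them so that $y_1\le y_2$, then (3) forces $y_2>1/\gamma$, $y_1<1$ and $w_2/w_1=(1-y_1^r)/(y_2^r-1)$. Hence (2) is solvable exactly when (3) is.

Put $A_i=w_i^{1/s}$. Since $[\cdot]^s$ is odd and increasing, the inequality in (3) says that $\gamma(A_1y_1+A_2y_2)>A_1+A_2$. Under the constraint in (3), Hölder's inequality shows that the maximum of $A_1y_1+A_2y_2$ is $(A_1^{1/s}+A_2^{1/s})^{s/r}$. Because $A_1^s+A_2^s=1$, the system (3) is solvable exactly when, for some weights,
$$\gamma\,\frac{(A_1^s+A_2^s)^{1/r}(A_1^{1/s}+A_2^{1/s})^{s/r}}{A_1+A_2}>1.$$
The fraction is homogeneous of degree zero. It equals the expression in (1) at $\alpha=A_1/(A_1+A_2)$, which ranges over $(0,1)$. ∎

**Lemma 3.** Let $s\in[0,1)$ and $r=1+s$. There is a convex $U$, with $U(0)=0$ and $U(x)\ge c\min\{x^2,|x|^r\}$, such that for all real $x,y$,
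$$x\,\psi_s(x-\gamma_sy)\ge U(x)-U(y)+\tfrac12\psi_s(x-\gamma_sy)^2.\tag{4}$$

*Proof.* We first find $\kappa>0$ such that
$$x\,[x-\gamma_sy]^s\ge\kappa(|x|^r-|y|^r).\tag{5}$$

For $s>0$, let $\kappa$ be the supremum of the left side of (2) at $\gamma=\gamma_s$. Then $[1-\gamma_sy]^s\ge\kappa(1-|y|^r)$ holds for $y>1/\gamma_s$ by definition, and for $0\le y<1$ by Lemma 2. It holds on $[1,1/\gamma_s]$ by comparing signs, and for $y<0$ by comparison with $|y|$. Homogeneity gives (5).

For $s=0$, take $\kappa=1$ and allow $[0]^0$ to be any number in $[-1,1]$. If $|y|<2|x|$, the left side of (5) is $|x|$. Otherwise it is at least $-|x|\ge|x|-|y|$.

Now define the Moreau envelope
$$U(x)=\min_{x_1+x_2=x}\big\{\kappa|x_1|^r+\tfrac12x_2^2\big\}.$$
It is convex, and the lower bound holds because one of $|x_1|,|x_2|$ is at least $|x|/2$.

Let $v=\psi_s(x-\gamma_sy)$. By the definition of $\psi_s$, we have $x-\gamma_sy=z+v$ with $v=[z]^s$. Let $y=y_1+y_2$ attain $U(y)$, and put $x_1=\gamma_sy_1+z$ and $x_2=\gamma_sy_2+v$. Then $x_1+x_2=x$, and
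$$x_1v\ge\kappa(|x_1|^r-|y_1|^r),\qquad x_2v=\tfrac12(x_2^2-\gamma_s^2y_2^2+v^2).$$
Adding these proves (4). ∎

Each $\psi_s$ is odd, nondecreasing, $1$-Lipschitz, and concave on $[0,\infty)$. For $x\ge0$ and $b'\ge b$, and all real $y,h$, it satisfies
$$\tfrac12\min\{x,x^s\}\le\psi_s(x)\le\min\{x,x^s\},\qquad \psi_s^b(x)\le\psi_s^{b'}(x)\le\tfrac{b'}b\psi_s^b(x),\qquad |\psi_s(y+h)-\psi_s(y)|\le2\psi_s(|h|).\tag{6}$$

**Lemma 4.** Let $\gamma$ be as in Theorem 1(a). There is $c>0$ such that, for all $\Delta$ and $b>0$, with $e=f_\Delta$,
$$\mathbb E_\nu\big[e(X)\,\psi_s^b(e(X)-\gamma e(X'))\big]\ge c\,\|\Delta\|\,\psi_s^b(\|\Delta\|).$$

*Proof.* By scaling we may take $b=1$. Suppose first that $\gamma<\gamma_s$. Apply (4) with $y=(\gamma/\gamma_s)e(X')$. By convexity and stationarity, the left side is at least $(1-\gamma/\gamma_s)\mathbb E_\mu U(e)$. Since $\max_x|e(x)|\ge c\|\Delta\|$ and $\mu>0$, the claim follows from (6).

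Now let $s=0$ and $\gamma=1/2$. By (4), the left side is at least
$$\tfrac12\mathbb E_\nu\psi_0(e(X)-e(X')/2)^2\ge c\min\{\|\Delta\|^2,1\}.$$
This settles bounded $\Delta$. Suppose that the claim fails along a sequence with $\|\Delta\|\to\infty$. Dividing by $\|\Delta\|$ and passing to a subsequence, we obtain $e\ne0$ and values $v(x,x')=[e(x)-e(x')/2]^0$ with $\mathbb E_\nu[e(X)v]\le0$.

By (5), $e(x)v\ge|e(x)|-|e(x')|$ on every transition, and the right side has mean zero. The inequality is strict on any transition into a state where $|e|$ takes its least nonzero value, because there $e(x)v=|e(x)|$. This is a contradiction. ∎

### A.2 Proof of Theorem 1(a)

Write $\psi=\psi_s$ and $\xi_t=\delta_t(\Theta^\star)$. For $z=(x,x')$, let
$$h_b(\Delta,z)=\mathbb E\big[\psi^b(\xi_t+\gamma f_\Delta(x')-f_\Delta(x))\mid Z_t=z\big]\Phi(x),$$
and let $\bar h_b$ be its mean under $\nu$. These functions are $2$-Lipschitz in $\Delta$, and
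$$\Delta_{t+1}=\Delta_t+\eta_t\big(h_{b_t}(\Delta_t,Z_t)+M_t\big)$$
with martingale differences $M_t$. By (6) and $2s\le1+p$,
$$\mathbb E\|M_t\|^2\le4\mathbb E\psi^{b_t}(\xi_t)^2\le Kb_t^{1-p}.$$
Since $\beta(1-p)<2a-1$, the series $\sum\eta_tM_t$ converges almost surely.

Fix $\varepsilon>0$. For all sufficiently large $b$, we claim that
$$\langle\Delta,\bar h_b(\Delta)\rangle\le-c\|\Delta\|\psi^b(\|\Delta\|)\qquad\text{whenever }\|\Delta\|\ge\varepsilon.\tag{7}$$
Deleting $\xi_t$ changes $\bar h_b$ by at most a constant. If $\|\Delta\|\ge L$ and $b\ge L$, then $\psi^b(\|\Delta\|)\ge L/2$, so Lemma 4 gives (7) for a large enough $L$. On $\varepsilon\le\|\Delta\|\le L$, dominated convergence and the Lipschitz bound show that $\bar h_b(\Delta)\to-\mathbf A\Delta$ uniformly as $b\to\infty$. This proves (7).

Consider a late window $[n,n')$, and let $m=\psi^{b_n}(\max\{\|\Delta_n\|,\varepsilon\})\ge\varepsilon/2$. In the rest of the proof, constants may depend on $\varepsilon$ but not on $\tau$. By (6) and $b_{n'}/b_n\to1$, throughout the window
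$$\|h_{b_t}(\Delta_n,z)\|\le Km,\qquad \|h_{b_t}(\Delta_n,z)-h_{b_n}(\Delta_n,z)\|=o(1)\,m.$$
The Lipschitz bound and the convergence of $\sum\eta_tM_t$ then give $\max_{n\le t\le n'}\|\Delta_t-\Delta_n\|\le K\tau m$. Applying Lemma 1 to the centered indicator of each $z$, we obtain
$$\|\Delta_{n'}-\Delta_n-\tau_W\bar h_{b_n}(\Delta_n)\|\le(K\tau^2+o(1))\,m.$$
Here $o(1)$ tends to zero almost surely, uniformly in $\Delta_n$.

If $\|\Delta_n\|\ge\varepsilon$, then $m\le\|\Delta_n\|$. For small $\tau$ and late windows, (7) yields
$$\|\Delta_{n'}\|^2\le\|\Delta_n\|^2-(2c\tau-K\tau^2-o(1))\,m\|\Delta_n\|\le\|\Delta_n\|^2-c\tau\varepsilon^2/2.$$
Also, for small $\tau$, we have $\|\Delta_t\|\le2\max\{\|\Delta_n\|,\varepsilon\}$ for $n\le t\le n'$. Hence $\|\Delta_n\|\le2\varepsilon$ at the start of every sufficiently late window, and $\limsup_t\|\Delta_t\|\le4\varepsilon$. Let $\varepsilon\to0$. ∎

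### A.3 The unstable instances

Given $\phi_1,\dots,\phi_n\in(0,1]$, define a *loop* on the states $1,\dots,n,0,0'$ as follows. The chain moves deterministically along $1\to\dots\to n\to0$. From $0$ it moves to $1$ or $0'$ with equal probabilities, and from $0'$ it moves to $1$. Its two possible laps have lengths $n+1$ and $n+2$, so it is irreducible and aperiodic.

Put $\Phi(i)=\phi_i$, $\Phi(0)=\Phi(0')=0$ and $\phi_{n+1}=0$. All rewards are zero, so $\Theta^\star=0$.

**Lemma 5 (Barrier).** On a loop, let $\eta_t$ be as in Lemma 1, and suppose that
$$Y_{t+1}=Y_t+\eta_t\big(G(Y_t,X_t)+o(1)|Y_t|\big),\qquad |G(y,x)|\le K|y|,$$
where $o(1)$ is bounded by a deterministic null sequence. Suppose that each $G(\cdot,x)$ is continuous at some common point $y_0>0$, and that $G(y_0,\cdot)$ has a positive sum over both laps. Then there is an almost surely finite time $t_1$, not depending on $Y_1$, such that $Y_{t_1}>2y_0$ implies $Y_t\ge y_0$ for all $t\ge t_1$. Under Markovian sampling, $t_1$ is deterministic.

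*Proof.* Choose $\epsilon>0$ so that $F=G(y_0,\cdot)-\epsilon$ has a nonnegative sum over both laps. Choose $\ell\in(0,y_0/3]$ so that, for all large $t$,
$$Y_t\in I=[y_0,y_0+3\ell]\quad\Longrightarrow\quad Y_{t+1}-Y_t\ge\eta_tF(X_t).$$

We claim that $\sum_{t=j}^k\eta_tF(X_t)\ge-\ell$ for all $k\ge j\ge t_1$, if $t_1$ is large enough. Under Markovian sampling, sums of $F(X_t)$ over intervals are at least $-K$, so summation by parts gives the lower bound $-K\eta_j$. Under iid sampling, $\mathbb E_\mu F\ge0$ and Lemma 1 applies.

For positive $Y_t$ we have $Y_{t+1}\ge(1-K\eta_t)Y_t$. After enlarging $t_1$, a step from above $I$ therefore lands at $y_0+2\ell$ or higher. During the visit to $I$ that follows, the process loses at most $\ell$. So it never falls below $y_0$. ∎

For both forms of clipping, $Y_t=\Theta(t)/b_t$ satisfies
$$Y_{t+1}=\frac{b_t}{b_{t+1}}\big(Y_t+\eta_tu_{X_t}\psi(k_{X_t}Y_t)\big),\tag{8}$$
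where $u_0=u_{0'}=0$ and, for $1\le i\le n$:

- under error clipping, $u_i=\phi_i$ and $k_i=\gamma\phi_{i+1}-\phi_i$;
- under gradient clipping, $u_i=1$ and $k_i=\phi_i(\gamma\phi_{i+1}-\phi_i)$.

**Lemma 6.** Suppose that $\sum_iu_i[k_i]^q>0$ for some $q\in(s,1)$. Then the method (8) diverges for every clipping function of order $s$ and all parameters allowed in Algorithm 1.

*Proof.* The integrals $I_\pm=\int_0^\infty|\psi(\pm y)|y^{-1-q}\,dy$ are positive and finite. Replacing $\psi(y)$ by $-\psi(-y)$ and $\Theta$ by $-\Theta$ if necessary, we may assume that $I_+\ge I_-$. For $H(y)=\sum_iu_i\psi(k_iy)$, a change of variables gives
$$\int_0^\infty H(y)y^{-1-q}\,dy=I_+\sum_{k_i>0}u_ik_i^q-I_-\sum_{k_i<0}u_i|k_i|^q\ge I_+\sum_iu_i[k_i]^q>0.$$
So $H>0$ on a set of positive measure. This set contains a point $y_0>0$ at which all the maps $y\mapsto\psi(k_iy)$ are continuous.

Since $a<1$, we have $b_t/b_{t+1}=1-o(\eta_t)$. Lemma 5 therefore applies with $G(y,x)=u_x\psi(k_xy)$.

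Finally, $\psi(y)=o(|y|)$ at infinity. For each fixed $t_1$, it follows that $Y_{t_1}\to\infty$ as $\Theta(1)\to\infty$, uniformly over sample paths. Thus a large $\Theta(1)$ gives $\Theta(t)\ge y_0b_t$ for all $t\ge t_1$. This holds surely under Markovian sampling, and with probability tending to one under iid sampling. ∎

**Proof of Theorem 1(b).** For fixed $\alpha\in(0,1)$, the expression in (1) is continuous in $s>0$, and it tends to $2\max\{\alpha,1-\alpha\}$ as $s\downarrow0$. Hence $\gamma>\gamma_q$ for some $q\in(s,1)$.

Take $y_1,y_2$ from Lemma 2 with exponent $q$. By continuity we may assume that $y_1>0$. Use the loop with features
$$y_2^{-N},\ \dots,\ y_2^{-1},\ 1,\ y_1,\ \dots,\ y_1^N.$$
Summing two geometric series, we find that as $N\to\infty$,
$$\sum_i\phi_i[\gamma\phi_{i+1}-\phi_i]^q\ \longrightarrow\ \frac{(\gamma y_2-1)^q}{y_2^{1+q}-1}-\frac{(1-\gamma y_1)^q}{1-y_1^{1+q}}>0.$$
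Fix a large $N$ and apply Lemma 6. ∎

**Proof of Theorem 2.** For (a), use the features $(\gamma^2/4,\gamma/2,1)$. Then $k_1,k_2>0$ and $k_3=-1$, so $\sum_i[k_i]^q\to1$ as $q\downarrow0$. Apply Lemma 6.

For (b), use the features $(0.45,1)$. Then $k_1=0.2025$, $k_2=-1$ and $\mu(1)=\mu(2)=2/7$. So $\eta_t=\eta/t$ with $1/\eta=0.1\cdot\frac27\cdot1.2025<0.035$.

Recursion (8) has the form required by Lemma 5, with $G(y,x)=u_x\psi(k_xy)-y/\eta$. At $y_0=2$, the update in state $1$ is kept and the update in state $2$ is rejected. Each lap sum is therefore at least $0.405-8/\eta>0$. We conclude as in Lemma 6. ∎

## Appendix B. Proofs for the Feedback Radius

Let $\eta_t=t^{-a}$ and $\omega=ap/(1+p)$, so that $a-\omega>1/4$. Let $\mathbb E_t$ denote expectation given the past and $X_t$. Put $w_t=(1-\chi_t)\xi_t\Phi(X_t)$. Then
$$\Delta_{t+1}=\Delta_t-\eta_t(1-\chi_t)\mathbf A_t\Delta_t+\eta_tw_t,\qquad \|w_t\|\le\min\{|\xi_t|,\ b_t+2\|\Delta_t\|\}.\tag{9}$$

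We use two standard consequences of Freedman's inequality [7]. Each inequality below fails with probability at most $e^{-L}$, and $K$ is absolute.

- Martingale differences bounded by $M$, with total conditional variance at most $v$, have sum at most $K(\sqrt{vL}+ML)$.
- Adapted variables $Y_t\in[0,M]$ satisfy $\sum Y_t\le2\sum\mathbb E_tY_t+KML$ and $\sum\mathbb E_tY_t\le2\sum Y_t+KML$.

### B.1 The radius

A rejection at a time in $[n,2n)$ multiplies the radius by at least $\exp(n^{a-1}/4)$. Hence, for $n\le t_1\le t_2\le2n$,
$$\sum_{t_1\le t<t_2}\chi_t\le4n^{1-a}\log(b_{t_2}/b_{t_1}).\tag{10}$$

Call $t$ an *outlier* if $|\xi_t|>\ell_t:=32\sigma t^{a-\omega}$. This has conditional probability at most $t^{-a}/32$. A *block* is an interval $[n,2n)$ with $n=2^jt_0$. It is *quiet* if it contains at most $n^{1-a}/8$ outliers.

**Lemma 7.** The block $[n,2n)$ is quiet with probability at least $1-\exp(-n^{1-a}/16)$. If all blocks are quiet, then, with an absolute constant $K_0$,
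$$b_t\le K_0\Big(\sigma t^{a-\omega}+\big(b_{t_0}+\max_{k<t}\|\Delta_k\|\big)t^{1/4}\Big).\tag{11}$$

*Proof.* The number $N$ of outliers in the block satisfies $\mathbb Ee^N\le\exp((e-1)n^{1-a}/32)$. Markov's inequality gives the first claim.

If $b_k\ge\ell_k+2\|\Delta_k\|$, then only an outlier can be rejected at time $k$. One step at most doubles the radius, and the outliers of a quiet block multiply it by at most $e^{1/8}$ in total. So for $n\le t\le2n$,
$$b_t\le e^{1/8}\max\big\{b_n,\ 2\ell_{2n}+4\max_{k<t}\|\Delta_k\|\big\}.$$
Iterate over the blocks, using $e^{1/8}<2^{1/4}<2^{a-\omega}$. ∎

### B.2 Proof of Theorem 3

In this proof $K$ may be random. Let $S_t=1+\max_{k\le t}\|\Delta_k\|$. By Borel–Cantelli, all late blocks are quiet and $|\xi_t|\le t$ for all large $t$. Applying (11) from a late block onward, and then (9), we get
$$\eta_t\|w_t\|\le Kt^{-\omega}S_t.\tag{12}$$
Consider a late window $W=[n,n')$.

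*Step 1: Rejections are rare.* The radius is nondecreasing and bounds every accepted semi-gradient, so $\|\Delta_n\|\le Knb_n$. Also $\|\Delta_{t+1}\|\le(1+2\eta_t)\|\Delta_t\|+\eta_t|\xi_t|$, which gives $\|g_t\|\le Knb_n$ throughout $W$. The radius increases only when it is below $\|g_t\|$, so $b_{n'}\le Knb_n$. By (10),
$$\sum_{t\in W}\eta_t\chi_t\le Kn^{1-2a}\log n\to0.\tag{13}$$

*Step 2: The partial sums of $\eta_tw_t$ over $W$ are uniformly $o(1)S_{n'}$.* Fix an integer $M$ and split the times into three groups.

- *Outliers.* Their conditional probabilities sum to at most $1$ on $W$. By concentration and Borel–Cantelli, there are $\mathcal O(\log n)$ of them. By (12), they contribute $o(1)S_{n'}$.
- *Times with $M<|\xi_t|\le\ell_t$.* The terms $\eta_t|\xi_t|$ at these times are at most $32\sigma n^{-\omega}$, and their conditional means sum to at most $\sigma^{1+p}M^{-p}$. By the same argument, they contribute at most $2\sigma^{1+p}M^{-p}+o(1)$.
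- *Times with $|\xi_t|\le M$.* By (13), restoring the rejected terms costs $o(1)$. Since $\xi_t\Phi(X_t)$ has stationary mean zero, the stationary mean of $\xi_t\mathbb 1\{|\xi_t|\le M\}\Phi(X_t)$ has norm at most $\sigma^{1+p}M^{-p}$. After this mean is subtracted, the weighted series converges, by martingale convergence and Lemma 1.

Letting $M\to\infty$ completes Step 2.

*Step 3: Contraction.* Combining (9), (13), Step 2 and Lemma 1, we obtain
$$\max_{n\le t\le n'}\|\Delta_t-\Delta_n\|\le8\tau\|\Delta_n\|+o(1)S_{n'},\qquad \|\Delta_{n'}-(I-\tau_W\mathbf A)\Delta_n\|\le32\tau^2\|\Delta_n\|+o(1)S_{n'}.$$
Let $S_n'$ be one plus the largest value of $\|\Delta\|$ at the start of a window up to time $n$. The first bound gives $S_{n'}\le KS_n'$. For small $\tau$, the second bound then gives
$$\|\Delta_{n'}\|\le(1-c\tau)\|\Delta_n\|+o(1)S_n'.$$
This inequality shows first that $S_n'$ is bounded, and then that $\Delta_n\to0$ along the starts of the windows. The first bound extends the limit to all times. ∎

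### B.3 Proof of Theorem 4

Constants in this proof are absolute unless they carry the subscript $a$. Put
$$x_t=f_{\Delta_t}(X_t),\qquad y_t=f_{\Delta_t}(X_t'),\qquad \hat g_t=(1-\chi_t)g_t,\qquad \pi_t=\mathbb E_t\chi_t.$$

*Step 1: Concentration on one block.* Fix a block $[n,2n)$ and a deterministic $B\ge D$. Let
$$L=\log(n/\zeta),\qquad \varrho_n^2=\frac{\sigma^2(1+n^{1-a-2\omega})}{1-\gamma},\qquad \Gamma=\varrho_n+Bn^{1/2-a},\qquad \bar b=4K_0(\sigma n^{a-\omega}+Bn^{1/4}).$$
Stop at the first time in the block at which $\|\Delta_t\|>B$ or $b_t>\bar b$.

Before this time, (9) gives $\eta_t\|w_t\|\le K\Gamma$ and
$$\mathbb E_t\|w_t\|^2\le K\sigma^{1+p}\bar b^{1-p}\le K(\sigma^2n^{a-2\omega}+B^2).$$
The last step uses $(a-\omega)(1-p)=a-2\omega$, together with Young's inequality in the form
$$\sigma^{1+p}(Bn^{1/4})^{1-p}\le\sigma^2n^{\frac{1-p}{2(1+p)}}+B^2.$$
Hence $\sum\eta_t^2\mathbb E_t\|w_t\|^2\le K\Gamma^2$.

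Apply the concentration bounds to the stopped sums, and take a union bound over intervals. With probability at least $1-\zeta/n$, every interval $J=[t_1,t_2)$ of the block that precedes the stopping time satisfies
$$\sum_J\eta_t\langle\Delta_t,w_t-\mathbb E_tw_t\rangle\le KB\Gamma L,\qquad \sum_J\eta_t^2(\|\hat g_t\|^2+B^2)\le K\Gamma^2L,\qquad \sum_J\pi_t\le2\sum_J\chi_t+KL.\tag{14}$$

We may also require on this event that
$$\sum_J\eta_t(y_t^2-x_t^2)\le K(B\Gamma+\Gamma^2)L.\tag{15}$$
Under iid sampling, both $x_t^2$ and $y_t^2$ have mean $\|f_{\Delta_t}\|_\mu^2$ given the past before $X_t$. Their weighted sums deviate from these means by at most $KB^2n^{1/2-a}L\le KB\Gamma L$, which gives (15).

Under Markovian sampling, $|y_t-x_{t+1}|\le\eta_t\|\hat g_t\|$. So $y_t^2\le x_{t+1}^2+2B\eta_t\|\hat g_t\|$ whenever $t+1\in J$. The sum telescopes with an error of at most $2n^{-a}B^2$, and (14) bounds the remaining terms.

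*Step 2: The drift inequality.* Expanding (9) and using $2x_ty_t\le x_t^2+y_t^2$, we get
$$\|\Delta_{t+1}\|^2-\|\Delta_t\|^2\le\eta_t\big[-2(1-\gamma)x_t^2+\gamma(y_t^2-x_t^2)+4B^2\chi_t+2\langle\Delta_t,w_t\rangle\big]+\eta_t^2\|\hat g_t\|^2.$$
Realizability gives $\mathbb E_t\xi_t=0$. By the inequalities of Hölder and Young,
$$2\langle\Delta_t,\mathbb E_tw_t\rangle=-2x_t\mathbb E_t[\xi_t\chi_t]\le(1-\gamma)x_t^2+\frac{\sigma^2\pi_t^{2p/(1+p)}}{1-\gamma}.$$

Suppose that $\sum_J\chi_t\le\Lambda n^{1-a}$ with $\Lambda\ge L$. Then $B^2\sum_J\eta_t\chi_t\le\Lambda\Gamma^2$. By (14) and concavity,
$$\sum_J\eta_t\pi_t^{2p/(1+p)}\le n^{1-a}(K\Lambda n^{-a})^{2p/(1+p)}\le K\Lambda n^{1-a-2\omega}.$$
Summing over $J$ and using (14) and (15), we conclude that
$$\|\Delta_{t_2}\|^2+(1-\gamma)\sum_J\eta_tx_t^2\le\|\Delta_{t_1}\|^2+K(B\Gamma L+\Lambda\Gamma^2).\tag{16}$$

*Step 3: The size of the iterates.* Let $K_1\ge1$ be a large absolute constant. Put $B_{t_0}=D$, and define $B=B_{2n}$ by $B=B_n+K_1L\Gamma$. Explicitly,
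$$B_{2n}=\frac{B_n+K_1L\varrho_n}{1-K_1Ln^{1/2-a}}.$$
The condition on $t_0$ ensures that $K_1Ln^{1/2-a}$ sums to at most $1/2$ over all blocks. Since $\varrho_m\le\sqrt2\varrho_n$ for $m\le n$, it follows that
$$B_{2n}\le K(D+L^2\varrho_n),\qquad L\Gamma\le B_{2n}.\tag{17}$$
The condition on $t_0$ also ensures that, with probability at least $1-\zeta$, every block is quiet and satisfies Step 1 with $B=B_{2n}$. We work on this event.

We prove by induction that $\max_{t\le n}\|\Delta_t\|\le B_n$. Assume this for $n$, and suppose that $t_2\in(n,2n]$ is the first time with $\|\Delta_{t_2}\|>B=B_{2n}$. By (11), $b_t\le\bar b$ for $t\le t_2$, so no stopping occurs before $t_2$.

Let $t_1$ be the first time in $[n,t_2)$ with $b_{t_1}\ge B/n$, and let $t_1=t_2$ if there is none. The accepted semi-gradients between $n$ and $t_1$ have norm below $B/n$, so
$$\|\Delta_{t_1}\|\le B_n+n^{-a}B\le B_n+\Gamma.$$
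Between $t_1$ and $t_2$, the radius grows by a factor of at most $\bar bn/B\le Kn^2$. By (10), inequality (16) applies with $\Lambda=KL$. Therefore
$$\|\Delta_{t_2}\|^2\le B_n^2+KLB\Gamma,$$
where $K$ does not depend on $K_1$. But $B^2-B_n^2\ge B(B-B_n)=K_1LB\Gamma$. Taking $K_1\ge K$ gives a contradiction, and completes the induction. Together with (17), this proves the second bound of the theorem.

*Step 4: The prediction error.* Let $n\le T$, and apply (16) to the whole block. By (10) and (17), we may take $\Lambda=K\iota$, since $\log(\bar b/b_{t_0})\le K\iota$. Hence
$$\sum_{n\le t<2n}x_t^2\le\frac{K\iota\,n^aB_{2n}^2}{1-\gamma}\le\frac{K\iota^5}{(1-\gamma)^2}\big(D^2n^a+\sigma^2n^{1-2\omega}\big).$$
Since $1-2\omega\ge1-a>0$, the sum over the blocks is geometric. Dividing by $T$ proves the first bound.

Under iid sampling, the argument for (15) lets us replace $x_t^2$ by $\|f_{\Delta_t}\|_\mu^2$ in (16). Jensen's inequality then gives the bound for the average iterate. ∎

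### B.4 Proof of Corollary 2

Let $\hat Q_k=f_{\bar\Theta_k(T)}$. For the chosen $a$, we have $T^{1-a}\mathcal E_T=\mathcal O(1)$. Theorem 4 and a union bound give, for all $k\le N$,
$$\|\hat Q_k\|_\infty\le M=\tilde{\mathcal O}(1),\qquad \|\hat Q_k-\mathcal Q^{\pi_k}\|_{\mu_k}\le\epsilon=\tilde{\mathcal O}(T^{-p/(1+3p)}).$$

We now follow the argument of [1]. At each state $x$, the actor runs exponential weights, so
$$\sum_{k\le N}\big\langle\hat Q_k(x,\cdot),\pi^\star(\cdot|x)-\pi_k(\cdot|x)\big\rangle\le\sqrt N\,(\log|\mathbb A|+M^2/2).$$
Summing the concentrability condition over actions shows that also $\mathsf d^\star\otimes\pi_k\le C_{\mathsf{conc}}\mu_k$. After averaging over $x\sim\mathsf d^\star$, replacing $\hat Q_k$ by $\mathcal Q^{\pi_k}$ therefore changes each summand by at most $2\sqrt{C_{\mathsf{conc}}}\,\epsilon$.

By the performance difference lemma, the resulting summand equals $(1-\gamma)(\mathcal V^{\pi^\star}(\lambda)-\mathcal V^{\pi_k}(\lambda))$. Dividing by $N$ completes the proof. ∎
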